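# Accelerated dual alternating minimization methods for strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a σ-strongly convex function plus m closed convex functions by exact block minimization in the dual. Beck, Tetruashvili, Vaisbourd and Shemtov proved an O(1/k) estimate for the squared primal error. We extend their primal–dual relation to extrapolated dual points. Under their assumptions, and with σ known, this yields modified methods that solve only the same block subproblems and have squared error O(1/k²). We give a cyclic method, a deterministic method that is optimal up to an absolute constant for k ≥ m, and a randomized method that is optimal up to an absolute constant for budgets of at least m steps. Optimality refers to the worst case over all dimensions.

*Keywords:* Dual based methods; Alternating minimization; Dykstra's algorithm; Acceleration

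## 1. Introduction

### 1.1. The basic setting

This paper concerns the problem

$$(\mathrm P)\qquad \min_{x\in\mathbb E}\Big\{f(x)+\sum_{i=1}^m\psi_i(x)\Big\},$$

where $\mathbb E$ is a finite dimensional Euclidean space and $m\ge2$. We work throughout under the hypotheses of Beck, Tetruashvili, Vaisbourd and Shemtov [5].

**Assumption 1.**

- $f:\mathbb E\to(-\infty,\infty]$ is proper, closed and $\sigma$-strongly convex.
- $\psi_1,\dots,\psi_m:\mathbb E\to(-\infty,\infty]$ are proper, closed and convex.
- The relative interiors of the domains of these $m+1$ functions have a common point.

Let $x^*$ be the unique solution of (P). The dual problem is

$$(\mathrm D)\qquad \max_{y\in\mathbb E^m}\Big\{q(y)\equiv-f^*\Big(-\sum_{i=1}^m y_i\Big)-\sum_{i=1}^m\psi_i^*(y_i)\Big\}.$$

Its value $q_{\rm opt}$ is attained and equals that of (P). The dual optimal solutions $y^*$ are characterized by

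$$y_i^*\in\partial\psi_i(x^*)\quad(i=1,\dots,m),\qquad -\sum_{i=1}^m y_i^*\in\partial f(x^*).\tag{1.1}$$

Fix any such $y^*$ and a starting point $y^0$, and put

$$r=m-1,\qquad R_0^2=\sum_{i=2}^m\|y_i^0-y_i^*\|^2,\qquad C_0=q_{\rm opt}-q(y^0)+\frac{R_0^2}{2\sigma}.$$

### 1.2. Paper layout

The dual cyclic alternating minimization method (DAM-C) of [5] maximizes $q$ exactly over one block at a time. For general $m$, the estimate of [5] after $k$ cycles is

$$\|x^k-x^*\|^2\le \frac{2C_5}{\sigma(k+1)},\qquad\text{with a constant } C_5\ge \frac{4m^2R^2}{\sigma}.$$

Here $R\ge R_0$ is the radius of the initial dual level set, which may be infinite.

Our objective is to obtain $O(1/k^2)$ estimates, free of $R$, from the same subproblems. Section 2 describes the methods. Unlike DAM-C, they use the value of $\sigma$. Section 3 extends the primal–dual relation [5, Theorem 3.1] and derives three bounds on the squared error:

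$$\frac{2m(m-1)R_0^2}{\sigma^2k(k+1)},\qquad \frac{4rR_0^2}{\sigma^2k^2}\Big(1+\frac{21r}{k}\Big),\qquad \frac{2C_0}{\sigma}\Big(\frac{2r}{2r+k}\Big)^2 .$$

The first is for DAM-C with an extrapolation between cycles. It is smaller than the estimate above by a factor of at least $4k$. The second is for a deterministic variant that also takes $m$ steps per iteration. The third holds in expectation for a randomized method that takes two steps per iteration. Section 4 gives lower bounds that match the second for $k\ge m$, and the third for budgets of at least $m$ steps.

### 1.3. Literature review

For quadratic $f$, DAM-C is Dykstra's algorithm. For other $f$ it includes Dykstra's algorithm with Bregman projections [1]. Estimates of order $1/k$ for such methods appear in [2,5,11,18] and, more recently, in [19]. Faster rates are known under additional regularity assumptions [21].

The accelerated estimates known to us fall into three groups.

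- *Two blocks.* Chambolle and Pock [7] accelerated the case of quadratic $f$ and $m=2$. This is the closest result to ours. The two-block method of [11] replaces one exact step by a proximal gradient step.
- *Smooth objectives.* The methods of [4,8,10] require smoothness in all blocks, or in all but one. Assumption 1 does not make any $\psi_i^*$ smooth.
- *Proximal steps.* Dual FISTA [3] has squared error at most $4m\|y^0-y^*\|^2/(\sigma^2(k+1)^2)$. There are also randomized [9,15] and cyclic [13] accelerated methods. All of these evaluate Euclidean proximal maps of the $\psi_i$, with parameters dictated by the method. An exact step supplies such a map only for quadratic $f$, and then with one fixed parameter.

Thus the orders of our second and third bounds are already known for methods that use Euclidean proximal maps. The contribution here is to attain them by exact block minimization alone. We know of no earlier $O(1/k^2)$ estimate of this kind under Assumption 1, even for $m=2$. Numerical evidence in [12] indicates that running a standard randomized accelerated scheme in cyclic order does not preserve its rate.

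Several tools are borrowed. The form of the potential function comes from Nesterov's methods [16,17]. The auxiliary sequence is driven by subgradients, as in Monteiro and Svaiter [14]. The randomized weights are of the type used in [9], and averaging over strings of blocks goes back to Censor, Elfving and Herman [6]. The lower bounds adapt constructions of Woodworth and Srebro [22] to the distance $\|x-x^*\|$.

## 2. Accelerated dual-based block methods

### 2.1. The exact minimization step

Given an index $i$ and $c\in\mathbb E$, we write $(z,u,p)=\mathcal M_i(c)$ for any triple satisfying

$$z=\operatorname*{argmin}_x\{f(x)+\psi_i(x)-\langle c,x\rangle\},\qquad u\in\partial f(z),\quad p\in\partial\psi_i(z),\quad u+p=c.\tag{2.1}$$

Such a triple exists because $\partial(f+\psi_i)=\partial f+\partial\psi_i$ when the relative interiors of the domains meet [20, Theorem 23.8].

Equivalently, $p$ minimizes $f^*(c-\cdot)+\psi_i^*(\cdot)$, $u=c-p$ and $z=\nabla f^*(u)$. With $c=-\sum_{j\ne i}y_j$, this is the dual exact minimization step of [5]. If $f$ is differentiable, then $p=c-\nabla f(z)$. If $p$ is not unique, any choice satisfying (2.1) is allowed.

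### 2.2. Methods

The methods use an increasing sequence of weights $A_k$, and we set

$$a_k=A_k-A_{k-1},\qquad \alpha_k=a_k/A_k .$$

They maintain $y\in\mathbb E^m$, $w\in\mathbb E$ and auxiliary vectors $v_2,\dots,v_m$. Initially $y=y^0$, $w=-\sum_i y_i^0$ and $v_i=y_i^0$. Within iteration $k$ we write $a=a_k$ and $\alpha=\alpha_k$, and a superscript $+$ marks the new values. The values after $k$ iterations are denoted by $y^k,w^k,v_i^k$.

The deterministic method also uses integers $n_k\in\{1,\dots,r\}$. We put $b_k=\lceil r/n_k\rceil$.

**Fast Dual Alternating Minimization Method (FDAM)**

**General step** ($k=1,2,\dots$), with $n=n_k$.

- Split $\{2,\dots,m\}$ into $n$ nonempty intervals, called strings, of length at most $b_k$. Let $\pi(i)=1$ if $i$ begins a string, and $\pi(i)=i-1$ otherwise.
- Compute $(z_1,u_1,p_1)=\mathcal M_1\big((1-\alpha)(w+y_1)-\alpha\sum_{j\ge2}v_j\big)$.
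- For $i=2,\dots,m$, compute
$$(z_i,u_i,p_i)=\mathcal M_i\big(u_{\pi(i)}+(1-n\alpha)y_i+n\alpha v_i\big),$$
$$y_i^+=y_i+\tfrac1n(p_i-y_i),\qquad v_i^+=v_i+\sigma a(z_1-z_i).$$
- Set $y_1^+=p_1$ and $w^+=-\sum_{i=1}^m y_i^+$.

For $n=1$, the new point $y^+$ is the result of one cycle of DAM-C started from the blocks $(1-\alpha)y_i+\alpha v_i$, $i\ge2$.

The momentum is built from the *primal* differences $z_1-z_i$. The reason is that $f^*$ need not be strongly convex, so the progress of an exact step controls the primal displacement but not the dual one.

**Randomized Fast Dual Alternating Minimization Method (FDAM-R)**

**General step** ($k=1,2,\dots$).

- Compute $(z_1,u_1,p_1)=\mathcal M_1\big((1-\alpha)(w+y_1)-\alpha\sum_{j\ge2}v_j\big)$.
- Draw $i$ uniformly from $\{2,\dots,m\}$, independently of the past, and compute
$$(z_i,u_i,p_i)=\mathcal M_i\big(u_1+(1-r\alpha)y_i+r\alpha v_i\big).$$
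- Set $y_1^+=p_1$, $y_i^+=p_i$, $w^+=u_i$ and $v_i^+=v_i+\sigma ra(z_1-z_i)$. Leave the other blocks unchanged.

If $\sum_jv_j$ is stored, an iteration of FDAM-R needs two exact steps and a fixed number of vector operations in $\mathbb E$. This method does not maintain the equation $w=-\sum_iy_i$.

For both methods, the primal point is

$$x^k=\operatorname*{argmin}_x\{f(x)+\psi_1(x)-\langle w^k+y_1^k,x\rangle\}.\tag{2.2}$$

It costs one more step and is needed only on termination. For FDAM, (2.2) is the formula used by DAM-C.

## 3. Convergence analysis

### 3.1. The extrapolated primal–dual relation

The function $f-\langle w,\cdot\rangle$ is $\sigma$-strongly convex and is minimized at $\nabla f^*(w)$. Hence

$$f(x)+f^*(w)-\langle w,x\rangle\ge\frac\sigma2\|x-\nabla f^*(w)\|^2\qquad(x,w\in\mathbb E).\tag{3.1}$$

Define the nonnegative convex functions

$$g_0(w)=f(x^*)+f^*(w)-\langle w,x^*\rangle,\qquad g_i(p)=\psi_i(x^*)+\psi_i^*(p)-\langle p,x^*\rangle,$$

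and let $G(w,y)=g_0(w)+\sum_{i=1}^m g_i(y_i)$. By strong duality,

$$G(w,y)=q_{\rm opt}-q(y)\qquad\text{whenever } w=-\sum_{i=1}^m y_i.\tag{3.2}$$

An extrapolated point may lie outside the domain of $q$, where a bound by the dual gap says nothing. The following relation remains informative there. We use the convention $0\cdot\infty=0$.

**Theorem 3.1** (*Extrapolated Primal–Dual Relation*). *Let $i\in\{1,\dots,m\}$, $w,y_i,v\in\mathbb E$ and $\gamma\in[0,1]$. If $(z,u,p)=\mathcal M_i(w+(1-\gamma)y_i+\gamma v)$, then*

$$\begin{aligned}\frac\sigma2\|z-x^*\|^2&\le g_0(u)+g_i(p)\\&\le g_0(w)+(1-\gamma)g_i(y_i)+\gamma\langle v-y_i^*,z-x^*\rangle-\frac\sigma2\|z-\nabla f^*(w)\|^2.\end{aligned}\tag{3.3}$$

For $\gamma=0$ and $w=-\sum_jy_j$, relations (3.2) and (3.3) give $\|z-x^*\|^2\le\frac2\sigma(q_{\rm opt}-q(y))$. This is the exact minimization case of [5, Theorem 3.1].

**Proof.** Since $z=\nabla f^*(u)$, the first inequality is (3.1) at the pair $(x^*,u)$.

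For any argument $c$ of $\mathcal M_i$, the inclusions in (2.1) give $f^*(u)=\langle u,z\rangle-f(z)$ and $\psi_i^*(p)=\langle p,z\rangle-\psi_i(z)$. Therefore

$$g_0(u)+g_i(p)=f(x^*)-f(z)+\psi_i(x^*)-\psi_i(z)+\langle c,z-x^*\rangle.\tag{3.4}$$

By (3.1), Fenchel's inequality and (1.1), respectively,

$$f(x^*)-f(z)+\langle w,z-x^*\rangle\le g_0(w)-\frac\sigma2\|z-\nabla f^*(w)\|^2,\tag{3.5}$$

$$\psi_i(x^*)-\psi_i(z)+\langle y_i,z-x^*\rangle\le g_i(y_i),\tag{3.6}$$

$$\psi_i(x^*)-\psi_i(z)+\langle v,z-x^*\rangle\le\langle v-y_i^*,z-x^*\rangle.\tag{3.7}$$

Add these inequalities with weights $1$, $1-\gamma$ and $\gamma$. By (3.4), the left side of the sum is $g_0(u)+g_i(p)$. □

The step on the first block satisfies a companion inequality.

**Lemma 3.2.** *If $\alpha\in[0,1]$ and $(z_1,u_1,p_1)=\mathcal M_1\big((1-\alpha)(w+y_1)-\alpha\sum_{j\ge2}v_j\big)$, then*

$$g_0(u_1)+g_1(p_1)\le(1-\alpha)\big[g_0(w)+g_1(y_1)\big]-\alpha\sum_{j\ge2}\langle v_j-y_j^*,z_1-x^*\rangle.$$

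**Proof.** Put $\varphi=f+\psi_1$. Inequalities (3.5) and (3.6) give

$$\varphi(x^*)-\varphi(z_1)+\langle w+y_1,z_1-x^*\rangle\le g_0(w)+g_1(y_1).$$

By (1.1), $-\sum_{j\ge2}y_j^*\in\partial\varphi(x^*)$, so

$$\varphi(x^*)-\varphi(z_1)-\sum_{j\ge2}\langle v_j,z_1-x^*\rangle\le-\sum_{j\ge2}\langle v_j-y_j^*,z_1-x^*\rangle.$$

Add the two inequalities with weights $1-\alpha$ and $\alpha$, and use (3.4). □

Both methods are analyzed through the potential

$$\Phi_k=A_kG(w^k,y^k)+V_k,\qquad V_k=\frac1{2\sigma}\sum_{i\ge2}\|v_i^k-y_i^*\|^2.$$

Theorem 3.1 with $i=1$ and $\gamma=0$ shows that the point (2.2) satisfies

$$\|x^k-x^*\|^2\le\frac2\sigma G(w^k,y^k)\le\frac{2\Phi_k}{\sigma A_k}\qquad(k\ge1).\tag{3.8}$$

### 3.2. Rates of convergence of the deterministic methods

**Theorem 3.3.** *Suppose that $A_0=0$ and that, for all $k\ge1$,*

$$n_k\alpha_k\le1,\qquad n_kb_k(b_k+1)\,a_k^2\le2A_k.\tag{3.9}$$

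*Then for every $y^0\in\mathbb E^m$ and $k\ge1$, FDAM satisfies*

$$q_{\rm opt}-q(y^k)\le\frac{R_0^2}{2\sigma A_k},\qquad\|x^k-x^*\|^2\le\frac{R_0^2}{\sigma^2A_k}.$$

**Proof.** Consider iteration $k$. Write $n=n_k$ and $b=b_k$, and let $\mathcal L$ be the set of last indices of the strings. For $i\ge2$,

$$u_i-u_{\pi(i)}=y_i-p_i+n\alpha(v_i-y_i).$$

Sum over $i\ge2$ and divide by $n$. The left side telescopes along each string, so

$$\frac1n\sum_{i\in\mathcal L}u_i=u_1+\sum_{i\ge2}\big[y_i-y_i^++\alpha(v_i-y_i)\big]=w^+.\tag{3.10}$$

The last equality uses $u_1=-p_1-\sum_{i\ge2}[y_i+\alpha(v_i-y_i)]$, which holds because $w=-\sum_iy_i$.

Next apply Theorem 3.1 to each $i\ge2$, with $\gamma=n\alpha$ and with $u_{\pi(i)}$ in place of $w$. Note that $\nabla f^*(u_{\pi(i)})=z_{\pi(i)}$. Put $S=\sum_{i\ge2}\|z_i-z_{\pi(i)}\|^2$. The same telescoping yields

$$\begin{aligned}\frac1n\sum_{i\in\mathcal L}g_0(u_i)+\frac1n\sum_{i\ge2}g_i(p_i)\le{}&g_0(u_1)+\Big(\frac1n-\alpha\Big)\sum_{i\ge2}g_i(y_i)\\&+\alpha\sum_{i\ge2}\langle v_i-y_i^*,z_i-x^*\rangle-\frac{\sigma S}{2n}.\end{aligned}$$

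Add $g_1(p_1)+(1-\frac1n)\sum_{i\ge2}g_i(y_i)$ to both sides. By convexity and (3.10), the left side is then at least $G(w^+,y^+)$. Applying Lemma 3.2 on the right gives

$$G(w^+,y^+)\le(1-\alpha)G(w,y)+\alpha\sum_{i\ge2}\langle v_i-y_i^*,z_i-z_1\rangle-\frac{\sigma S}{2n}.\tag{3.11}$$

For $k=1$ we have $\alpha=n=1$, so the possibly infinite values $g_i(y_i^0)$ have zero coefficients throughout. In later iterations all terms are finite.

The update of $v$ gives

$$V_k-V_{k-1}=a\sum_{i\ge2}\langle v_i-y_i^*,z_1-z_i\rangle+\frac{\sigma a^2}2\sum_{i\ge2}\|z_i-z_1\|^2.\tag{3.12}$$

Suppose that $i$ is the $t$th index of its string. By the Cauchy–Schwarz inequality, $\|z_i-z_1\|^2$ is at most $t$ times the contribution of that string to $S$. Hence

$$\sum_{i\ge2}\|z_i-z_1\|^2\le\frac{b(b+1)}2S.$$

Multiply (3.11) by $A_k$ and add (3.12). The inner products cancel, and (3.9) gives

$$\Phi_k\le\Phi_{k-1}+\frac{\sigma S}{4n}\big(nb(b+1)a^2-2A_k\big)\le\Phi_{k-1}.$$

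Thus $\Phi_k\le\Phi_0=R_0^2/(2\sigma)$. The result follows from (3.2) and (3.8). □

We single out two choices of parameters. The first keeps the cycle of DAM-C intact. The second starts with a single string and cuts it into more strings as $k$ grows.

**Corollary 3.4.** *Let $y^0\in\mathbb E^m$ and $k\ge1$.*

(a) (FDAM-C) *If $n_k\equiv1$ and $A_k=\dfrac{k(k+1)}{2m(m-1)}$, then*

$$\|x^k-x^*\|^2\le\frac{2m(m-1)R_0^2}{\sigma^2k(k+1)}.$$

(b) (FDAM-S) *If $A_k=\dfrac{k^3}{4r(k+21r)}$ and $n_k=\min\{r,\lfloor1/\alpha_k\rfloor\}$, then*

$$\|x^k-x^*\|^2\le\frac{4rR_0^2}{\sigma^2k^2}\Big(1+\frac{21r}k\Big).$$

**Proof.** In both cases $n_k\alpha_k\le1$, so only the second condition in (3.9) needs checking.

(a) Here $b_k=m-1$ and $a_k=k/(m(m-1))$. The condition reads $k^2\le k(k+1)$.

(b) Write $n=n_k$ and $b=b_k$. Suppose first that $n=r$, so that $b=1$. The derivative of $t^{3/2}(t+21r)^{-1/2}$ equals $(3\xi-\xi^3)/2\le1$, where $\xi=\sqrt{t/(t+21r)}$. Hence $\sqrt{A_k}-\sqrt{A_{k-1}}\le1/(2\sqrt r)$. It follows that $a_k\le\sqrt{A_k/r}$, as required.

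Now suppose that $n<r$, so that $(n+1)\alpha_k>1$. We have $nb\le r+n-1\le2r$ and $n+b\le r+1$. Therefore $(n+1)(b+1)\le2r+n+1\le3r$, and

$$nb(b+1)\le\alpha_k\,nb\,(n+1)(b+1)\le6r^2\alpha_k.$$

Moreover, $\alpha_k\le1-(1-1/k)^3\le3/k$ and $A_k\le k^3/(84r^2)$. Consequently,

$$\frac{nb(b+1)a_k^2}{A_k}\le6r^2\alpha_k^3A_k\le\frac{162}{84}<2.\qquad\square$$

**Remark 3.5.** DAM-C itself satisfies no such estimate. In $\mathbb R^2$, let $f(x)=\frac12\|x-(1,0)\|^2$. Let $\psi_1,\psi_2$ be the indicators of the lines through the origin at angles $0$ and $\theta$. With $y^0=0$, DAM-C performs alternating projections, so $\|x^k-x^*\|^2=\cos^{4k}\theta$, while $R_0^2=1/\sin^2\theta$. For $\sin^2\theta=1/(4k)$, the squared error is at least $1/2=R_0^2/(8k)$.

### 3.3. Rate of convergence of the randomized method

**Theorem 3.6.** *Let $q(y^0)>-\infty$ and $A_k=(1+\frac k{2r})^2$. Then for every $k\ge1$, FDAM-R satisfies*

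$$\mathrm E\,\|x^k-x^*\|^2\le\frac{2C_0}\sigma\Big(\frac{2r}{2r+k}\Big)^2.$$

**Proof.** Since $\sqrt{A_k}-\sqrt{A_{k-1}}=1/(2r)$, we have $ra\le\sqrt{A_k}\le A_k$. In particular, $r\alpha\le1$. Let $i$ be the index drawn in iteration $k$, and put

$$B=g_0(u_1)+g_1(p_1)+\sum_{j\ge2}g_j(y_j).$$

Theorem 3.1, with $\gamma=r\alpha$ and with $u_1$ in place of $w$, gives

$$G(w^+,y^+)\le B-r\alpha g_i(y_i)+r\alpha\langle v_i-y_i^*,z_i-x^*\rangle-\frac\sigma2\|z_i-z_1\|^2.$$

In addition,

$$V_k-V_{k-1}=ra\langle v_i-y_i^*,z_1-z_i\rangle+\frac{\sigma r^2a^2}2\|z_i-z_1\|^2.$$

Multiply the first relation by $A_k$ and add the second. Since $r^2a^2\le A_k$,

$$\Phi_k\le V_{k-1}+A_kB+ra\big[\langle v_i-y_i^*,z_1-x^*\rangle-g_i(y_i)\big].$$

Both $B$ and $z_1$ are determined before $i$ is drawn. Averaging over $i$ and then applying Lemma 3.2, we obtain

$$\begin{aligned}\mathrm E_i\,\Phi_k&\le V_{k-1}+A_kB+a\sum_{j\ge2}\big[\langle v_j-y_j^*,z_1-x^*\rangle-g_j(y_j)\big]\\&\le V_{k-1}+A_{k-1}G(w,y)=\Phi_{k-1}.\end{aligned}$$

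By (3.2), $\Phi_0=C_0$. Hence $\mathrm E\,\Phi_k\le C_0$, and (3.8) completes the proof. □

The table compares the estimates. DBPG-R is the randomized dual block proximal gradient method of [5]. Its constant satisfies $C_3\ge C_0$ when $y^*$ is the dual solution nearest to $y^0$.

| Method | Steps per iteration | Bound on the (expected) squared error | Source |
|---|---|---|---|
| DAM-C | $m$ exact | $\frac{2C_5}{\sigma(k+1)}$, with $C_5\ge\frac{4m^2R^2}\sigma$ | [5] |
| FDAM-C | $m$ exact | $\frac{2m(m-1)R_0^2}{\sigma^2k(k+1)}$ | Corollary 3.4(a) |
| FDAM-S | $m$ exact | $\frac{4rR_0^2}{\sigma^2k^2}\left(1+\frac{21r}k\right)$ | Corollary 3.4(b) |
| DBPG-R | one proximal gradient | $\frac{2C_3}\sigma\cdot\frac m{m+k}$ | [5] |
| FDAM-R | two exact | $\frac{2C_0}\sigma\left(\frac{2r}{2r+k}\right)^2$ | Theorem 3.6 |

## 4. Lower bounds

In this section a *method* is any procedure, defined in every dimension, that knows $f$, accesses the $\psi_i$ only through calls $\mathcal M_i(c)$, and returns a point $\hat x$. The indices and the arguments may be chosen adaptively.

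### 4.1. The instances

Let $f=\frac\sigma2\|\cdot\|^2$, and let $\psi_i$ be the indicator of a closed convex set $X_i$. Changing $\sigma$ leaves $x^*$ unchanged and multiplies $y^*$ and $q_{\rm opt}$ by the same factor, so we take $\sigma=1$ in the constructions. A call then returns $(z,z,c-z)$, where $z$ is the projection of $c$ onto $X_i$. Also, $q(0)=0$.

For orthonormal vectors $e_1,\dots,e_N$, a *chain* consists of the following $N$ constraints, called its links:

$$\langle e_1,x\rangle\ge2N,\qquad\langle e_j-e_{j-1},x\rangle\ge-1\quad(j=2,\dots,N).$$

With $e_0=0$, all the links are active at the point

$$\bar x=\sum_{j=1}^N(2N-j+1)e_j=\sum_{j=1}^N\lambda_j(e_j-e_{j-1}),\qquad\lambda_j=\sum_{l=j}^N(2N-l+1)\in(0,2N^2].$$

Suppose that link $j$ is imposed in the sets $X_i$ with $i\in I_j$, where $|I_j|=s$. Then $\bar x$ and

$$y_i^*=-\frac1s\sum_{j:\,i\in I_j}\lambda_j(e_j-e_{j-1})$$

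satisfy (1.1), so $x^*=\bar x$. Distinct normals $e_j-e_{j-1}$ have nonpositive inner products. Therefore

$$\|y^*\|^2\le\frac{8N^5}s,\qquad\|x^*\|^2\le4N^3,\qquad\langle e_j,x^*\rangle\ge N+1.\tag{4.1}$$

The normals are linearly independent, so there are points arbitrarily close to $x^*$ that satisfy all the links strictly. In particular, Assumption 1 holds.

### 4.2. Optimality of the estimates

**Theorem 4.1.** *Let $m\ge2$ and $\sigma>0$.*

(a) *For every $k\ge1$ and every deterministic method making at most $mk$ calls, there is a problem satisfying Assumption 1, with a dual solution $y^*\ne0$, for which*

$$\|\hat x-x^*\|^2\ge\frac{m\|y^*\|^2}{1200\,\sigma^2k^2}.$$

(b) *For every $T\ge m$ and every randomized method making at most $T$ calls, there is such a problem for which*

$$\mathrm E\,\|\hat x-x^*\|^2\ge\frac{m^2}{1200\,\sigma T^2}\Big(q_{\rm opt}-q(0)+\frac{\|y^*\|^2}{2\sigma}\Big).$$

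*The dimension of the problem depends on $m$ and on the number of calls.*

**Proof.** (a) Let $N=6k$ and $\dim\mathbb E=mk+N+1$. Divide the calls into $3k$ consecutive phases, each with at most $\lfloor m/2\rfloor$ calls. We construct the chain while the method runs.

During phase $j$, the vectors $e_l$ and the sets $I_l$ with $l<j$ are already fixed. Answer a call $\mathcal M_i(c)$ by projecting $c$ onto the intersection of the links $l<j$ with $i\in I_l$. The answer lies in $c+\operatorname{span}\{e_1,\dots,e_{j-1}\}$.

At the end of the phase, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to all arguments used so far. Let $I_j$ consist of $s=\lceil m/2\rceil$ indices that were not called in the phase. After the method stops, choose $e_{3k+1},\dots,e_N$ in the same way and also orthogonal to $\hat x$. Their sets $I_j$ are arbitrary sets of size $s$.

An answer given in phase $j$ is orthogonal to $e_j,\dots,e_N$, so it satisfies every link $l>j$. Link $j$ is not imposed in any set called during that phase. Each answer is therefore the true projection for the final problem.

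Since $\hat x$ is orthogonal to $N/2$ of the vectors $e_j$, (4.1) gives

$$\|\hat x-x^*\|^2\ge\frac{N^3}2\ge\frac{m\|y^*\|^2}{32N^2}=\frac{m\|y^*\|^2}{1152\,k^2}.$$

(b) Let $h=\lfloor m/2\rfloor$ and $N=\lceil2T/h\rceil\le7T/m$. Draw a uniformly random orthonormal system of $hN$ vectors in $\mathbb R^d$, and form $h$ chains from it. Impose the odd links of chain $l$ in $X_{2l-1}$ and its even links in $X_{2l}$. Intersect each of the $m$ sets with the ball of radius $\rho=3\sqrt{hN^3}$ centered at the origin.

The chains are mutually orthogonal, so the solutions of Section 4.1, with $s=1$, add up. The resulting $x^*$ is interior to the ball. Thus Assumption 1 holds, and

$$q_{\rm opt}-q(0)+\tfrac12\|y^*\|^2\le2hN^3+4hN^5\le6hN^5.\tag{4.2}$$

We may assume that $\|\hat x\|\le\rho$, because projecting onto the ball does not increase the error.

Fix the internal randomness of the method and consider an auxiliary run. In this run, the $t$th call to the pair of sets of a chain is answered with the links $j>t$ of that chain deleted. If $t\le N$, we say that the call *reveals* the vector $e_t$ of the chain.

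The auxiliary run depends only on the revealed vectors. Conditionally on those revealed so far, each remaining vector is uniform on the unit sphere of their orthogonal complement. Hence, if $e$ is unrevealed and $z$ is determined by the revealed vectors, with $\|z\|\le\rho$, Markov's inequality gives

$$\Pr\big(|\langle e,z\rangle|>\tfrac12\big)\le\frac{4\rho^2}{d-hN}.\tag{4.3}$$

Let $z$ be the answer to the $t$th call to a pair, and let $j>t$ be a deleted link of the set that was called.

- If $j\ge t+2$, then $e_{j-1}$ and $e_j$ are still unrevealed after the call.
- If $j=t+1$, then this set does not contain link $t$. So $z$ is determined by the vectors revealed before the call, which include neither $e_{j-1}$ nor $e_j$.

In both cases, (4.3) applies to $z$ with each of $e_{j-1}$ and $e_j$. It also applies to the output with each vector that is never revealed.

The number of these events is bounded independently of $d$. For large $d$, with probability at least $1/2$ none of them occurs. In that case every answer satisfies the deleted links, so the auxiliary run coincides with the true run. At least $hN-T\ge hN/2$ vectors are never revealed, and (4.1) then gives $\|\hat x-x^*\|^2\ge hN^3/2$.

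Averaging over the internal randomness as well, we find a fixed orthonormal system for which $\mathrm E\,\|\hat x-x^*\|^2\ge hN^3/4$. The claim follows from (4.2) and $24N^2\le1176\,T^2/m^2$. □

To compare with Section 3, take $y^0=0$, so that $R_0\le\|y^*\|$. For $k\ge m$, FDAM-S makes $mk+1$ calls and has squared error at most $88mR_0^2/(\sigma^2k^2)$. FDAM-R makes $T=2k+1$ calls and has expected squared error at most $32m^2C_0/(\sigma T^2)$. By Theorem 4.1, FDAM-S is optimal among deterministic methods for $k\ge m$, and FDAM-R is optimal among randomized methods for $T\ge m$, both up to absolute constants. We do not determine the optimal deterministic rate for $k<m$.
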